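\documentclass[9pt, twocolumn, technote, twoside]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsfonts,bm}
\usepackage{cite}

\newtheorem{remark}{Remark}
\newtheorem{definition}{\bfseries Definition}
\newtheorem{theorem}{\bfseries Theorem}
\newtheorem{lemma}{\bfseries Lemma}
\newtheorem{example}{\bfseries Example}

\def\R{\mathbb{R}}\def\Rp{\mathbb{R}^n_+}\def\B{\mathcal{B}}
\def\tm{\tau_{\max}}\def\bnull{\bm{0}}\def\bone{\bm{1}}
\def\x{\bm{x}}\def\y{\bm{y}}\def\z{\bm{z}}\def\xs{\bm{x}^{\star}}
\def\bu{\bm{u}}\def\bv{\bm{v}}\def\bw{\bm{w}}
\def\f{\bm{f}}\def\g{\bm{g}}\def\h{\bm{h}}
\def\F{\bm{F}}\def\E{\bm{E}}\def\bphi{\bm{\varphi}}

\begin{document}

\title{An elementary proof that bounded delays do not affect global stability of sub-homogeneous positive monotone systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Feyzmahdavian, Charalambous and Johansson: for continuously differentiable sub-homogeneous positive monotone systems, global asymptotic stability without delays is equivalent to global asymptotic stability under continuous, bounded, heterogeneous time-varying delays. The equilibrium may lie anywhere in the non-negative orthant. The proof applies one inequality in two ways. First, the componentwise minimum along a trajectory that falls below its constant initial value is a point where the vector field is non-positive. Second, all solutions starting below that point are trapped in nested boxes whose corners follow Euler's method. The only outside fact needed is the existence and uniqueness of solutions.
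\end{abstract}

\section{Introduction}\label{sec:intro}

Concentrations, populations and transmit powers cannot be negative, and their models are therefore \textit{positive} systems. Many such models are also \textit{monotone}: raising one variable never lowers the growth rate of another. Their interactions often involve delays that are unknown and change over time, so it is useful to know when stability can be decided with the delays left out.

This is possible for positive linear systems~\cite{Haddad:04,Liu:10} and, under constant delays, for homogeneous and sub-homogeneous positive monotone systems~\cite{Mason:09,BM:13}. Feyzmahdavian, Charalambous and Johansson~\cite[Theorem~2]{FCJ:14} settled the sub-homogeneous case for bounded \textit{heterogeneous time-varying} delays. Their proof has two parts. One imports from~\cite{BMW:11} a positive vector at which the vector field is negative. Such vectors are usually obtained from the Knaster--Kuratowski--Mazurkiewicz (KKM) lemma, an equivalent of Brouwer's theorem (see \cite[Lemma~III.1]{BM:13}). The other part compares the system with a constant-delay system by a perturbation argument, and then invokes three results on monotone semiflows \cite[Theorems~1.2.1 and~5.1.1, Corollary~5.2.2]{Smith:95}.

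Two later papers, aimed at more general monotone systems, recover the passage from the delay-free to the delayed system when the equilibrium is the origin. The one closest to ours is by Devane and Lestas~\cite{DL:16}. Their Lemma~1 extracts a point with non-positive vector field from one convergent delay-free trajectory, without the KKM lemma. It does so through a max-separable Lyapunov function, as in~\cite{RRD:13}, and a Razumikhin-type invariance argument; convergence then comes from a bounding system and the theorems of~\cite{Smith:95}. Feyzmahdavian, Besselink and Johansson \cite[Corollary~2]{FBJ:16} also admit unbounded delays. They use a converse Lyapunov theorem, a Razumikhin argument and a cited existence result for the positive vector.

This paper proves the whole theorem of~\cite{FCJ:14}, in both directions and for any non-negative equilibrium, without the KKM lemma, Lyapunov functions, comparison theorems for delay equations, or the theory of monotone semiflows. The positive vector comes from the sign of a derivative at a minimum. Convergence and Lyapunov stability both come from integrating a scalar linear differential inequality. Each device has precedents, which are credited in Remarks~\ref{rem:boxes} and~\ref{rem:min}. Our contribution is a form of them that suffices for the entire theorem.

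Sections~\ref{sec:prelim} and~\ref{sec:problem} fix the terminology and the system, and derive the basic inequality. Section~\ref{sec:results} states the results, and Section~\ref{sec:conclusions} concludes. The proofs are in the Appendix.

\section{Notation and Preliminaries}\label{sec:prelim}

\subsection{Notation}

Bold letters denote vectors, $\bone$ is the vector of ones, $\|\cdot\|$ is the maximum norm, and $\Rp$ is the non-negative orthant. Both $\x\leq\y$ and $\x<\y$ are required to hold in every component. For $\bw\leq\bv$, the set $[\bw,\bv]=\{\x:\bw\leq\x\leq\bv\}$ is called a \textit{box}.

\subsection{Preliminaries}

All vector fields below are continuously differentiable on an open set containing $\Rp$.

\begin{definition}
A vector field $\f$ is \textit{cooperative} if $\partial f_i/\partial x_j\geq0$ on $\Rp$ whenever $i\neq j$. It is \textit{order-preserving} if $\bnull\leq\x\leq\y$ implies $\f(\x)\leq\f(\y)$. It is \textit{sub-homogeneous of degree} $\alpha>0$ if $\f(\lambda\x)\leq\lambda^{\alpha}\f(\x)$ for all $\x\in\Rp$ and $\lambda\geq1$.
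\end{definition}

\begin{definition}
Let $\f$ be cooperative. A number $L>0$ is a \textit{shift} for a box $\B\subset\Rp$ if $L+\partial f_i/\partial x_i\geq0$ on $\B$ for all $i$.
\end{definition}

By compactness every box has a shift, and a shift for a box serves for all its sub-boxes. The map $\x\mapsto L\x+\f(\x)$ has a non-negative Jacobian on the convex set $\B$, so it preserves order there.

We use the basic existence theory of delay equations \cite[Chapter~2]{Hale:93} in the following form. If the right-hand side is continuous, and locally Lipschitz in the state history, then each continuous initial history determines a unique maximal solution. If it is also defined for all histories and Lipschitz in them with one constant, this solution exists for all future time.

\section{Problem Statement}\label{sec:problem}

\textit{Throughout, $\f$ is cooperative, $\g$ is order-preserving, and $\h=\f+\g$.} For $t\geq0$ and $i=1,\ldots,n$, consider the monotone system
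\begin{align}
\dot{x}_i(t)={}&f_i\bigl(\x(t)\bigr)\nonumber\\
&+g_i\bigl(x_1(t-\tau^i_1(t)),\ldots,x_n(t-\tau^i_n(t))\bigr),
\label{eq:sys}
\end{align}
with a continuous initial condition $\x=\bphi$ on $[-\tm,0]$. The delays are \textit{admissible} if they are continuous and take values in $[0,\tm]$ for some finite $\tm\geq0$. The choice $\tm=0$ gives the delay-free system $\dot{\x}=\h(\x)$. For all delays, the equilibria are the zeros of $\h$.

An equilibrium $\xs\in S\subseteq\Rp$ \textit{attracts} $S$ if every solution with $S$-valued $\bphi$ exists for all $t\geq0$ and tends to $\xs$. It is \textit{stable relative to} $S$ if for each $\varepsilon>0$ there is $\delta>0$ such that solutions with $S$-valued $\bphi$ within $\delta$ of $\xs$ stay within $\varepsilon$ of $\xs$ for all $t\geq0$. As in~\cite{FCJ:14}, \textit{global asymptotic stability} refers to non-negative initial conditions: both properties hold with $S=\Rp$.

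Our aim is to show that, under sub-homogeneity, global asymptotic stability does not depend on the delays. To this end, write~\eqref{eq:sys} as
\begin{align*}
\dot{\x}(t)+L\x(t)=\F[\x](t),
\end{align*}
where $F_i[\x](t)$ is $Lx_i(t)$ plus the right-hand side of~\eqref{eq:sys}. Let $L$ be a shift for $[\bw,\bv]\subset\Rp$, and let $\y$ be any function with values in $[\bw,\bv]$ on $[t-\tm,t]$. Every delayed argument of $g_i$ then lies in $[\bw,\bv]$, even though its components are read at different times. Since $L\x+\f(\x)$ and $\g(\x)$ preserve order on this box,
\begin{align}
L\bw+\h(\bw)\;\leq\;\F[\y](t)\;\leq\;L\bv+\h(\bv).
\label{eq:key}
\end{align}
The delays have disappeared from both bounds. Everything that follows rests on this inequality.

\section{Main Results}\label{sec:results}

\subsection{Monotone Systems}

The two results of this subsection need no sub-homogeneity. The first says that, in every $\tm+1/L$ units of time, a delayed solution gains one step of Euler's method for the delay-free system.

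\begin{theorem}\label{thm:box}
Let $[\bw,\bv]\subset\Rp$ satisfy $\h(\bw)\geq\bnull\geq\h(\bv)$, and let $L$ be a shift for this box. Define
\begin{align*}
\E(\y)=\y+\tfrac{1}{2L}\h(\y),\qquad \B_k=\bigl[\E^k(\bw),\E^k(\bv)\bigr],
\end{align*}
where $\E^k$ is the $k$th iterate, $k\geq0$. For all admissible delays, every solution of~\eqref{eq:sys} whose initial condition takes values in $\B_0$ satisfies
\begin{align}
\x(t)\in\B_k,\qquad \forall t\geq k\bigl(\tm+\tfrac1L\bigr)-\tm.
\label{eq:euler}
\end{align}
If $\xs$ is the only equilibrium in $\B_0$, then $\xs$ attracts $\B_0$ and is stable relative to $\B_0$.
\end{theorem}

\begin{IEEEproof}
Given in Appendix~\ref{app:box}.
\end{IEEEproof}

\begin{remark}\label{rem:boxes}
The proof uses the hypotheses on $\f$ and $\g$ only on $\B_0$, and not that $\B_0\subset\Rp$, so it also yields \cite[Theorem~1]{FCJ:14}. Adding a shift, truncating the equation outside a box, and iterating from the two corners are classical steps in the method of upper and lower solutions; see, \textit{e.g.},~\cite{Amann:76}. Nested boxes generated by a map are used for delay equations by Liz and Ruiz-Herrera~\cite{Liz:13}, and recently by Sontag \cite[Section~8]{Sontag:26}.
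\end{remark}

The second result supplies the upper corner of the box.

\begin{lemma}\label{lem:min}
Assume $\h(\bnull)\geq\bnull$ and fix admissible delays. Suppose that the solution of~\eqref{eq:sys} with constant initial condition $\bu>\bnull$ satisfies $\x(T)<\bu$ at some time $T>0$. Then the vector $\bv$ given by
\begin{align*}
v_i=\min_{0\leq t\leq T}x_i(t),\qquad i=1,\ldots,n,
\end{align*}
satisfies $\bv>\bnull$ and $\h(\bv)\leq\bnull$.
\end{lemma}

\begin{IEEEproof}
Given in Appendix~\ref{app:min}.
\end{IEEEproof}

\begin{remark}\label{rem:min}
In discrete time, the minimum over a finite orbit is used by Gaubert and Gunawardena \cite[Lemma~2]{GG:04} to construct super-eigenvectors of monotone homogeneous maps. In continuous time, the point $\zeta$ of \cite[Lemma~1]{DL:16} is in essence such a minimum along a delay-free trajectory. Here $\h(\bv)\leq\bnull$ is checked directly instead of through an invariant sublevel set. The trajectory may also be a delayed one, which lets one argument serve both directions of the next theorem.
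\end{remark}

\subsection{Sub-homogeneous Positive Monotone Systems}

If $\f$ and $\g$ are sub-homogeneous of degree $\alpha>0$, as assumed in~\cite{FCJ:14}, then so is their sum. Only the sum matters.

\begin{theorem}\label{thm:main}
Let $\f$ be cooperative, $\g$ order-preserving, and $\h=\f+\g$ sub-homogeneous of degree $\alpha>0$. Then~\eqref{eq:sys} is positive, that is, non-negative initial conditions give non-negative solutions. Moreover, for $\xs\in\Rp$ the following are equivalent.
\begin{itemize}
\item[(a)] $\xs$ is a globally asymptotically stable equilibrium of the delay-free system.
\item[(b)] For every choice of admissible delays, $\xs$ is a globally asymptotically stable equilibrium of~\eqref{eq:sys}.
\item[(c)] For some choice of admissible delays, $\xs$ is an equilibrium of~\eqref{eq:sys} that attracts $\Rp$.
\item[(d)] $\xs$ is the only zero of $\h$ in $\Rp$, and $\h(\bv)\leq\bnull$ for some $\bv>\bnull$.
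\end{itemize}
\end{theorem}

\begin{IEEEproof}
Given in Appendix~\ref{app:main}.
\end{IEEEproof}

The equivalence of (a) and (b) is \cite[Theorem~2]{FCJ:14}. Statement~(c) covers the stronger reading of that theorem, in which stability is assumed for just one choice of delays.

\begin{remark}
The test in \cite[Corollary~1]{FCJ:14} asks for $\bv>\xs$ with $\h(\bv)<\bnull$. This strict form of (d) is not needed above, but it follows quickly. Under (a), the delay-free solution from $\bu=\xs+\bone$ has $\x(T)<\bu$ for some $T$. By continuous dependence, this persists when $\g$ is replaced by $\g+\varepsilon\bone$ with small $\varepsilon>0$. Lemma~\ref{lem:min} then gives $\bv>\bnull$ with $\h(\bv)\leq-\varepsilon\bone$, and a large multiple of $\bv$ passes the test.
\end{remark}

Sub-homogeneity is used only to obtain $\h(\bnull)\geq\bnull$ and to enlarge the vector in (d). It cannot simply be omitted, even if $\h(\bnull)=\bnull$.

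\begin{example}\label{ex:sharp}
Let $\sigma(s)=(s^2-1)/(s^2+1)$ and
\begin{align*}
\f(x_1,x_2)=\begin{bmatrix}x_1\sigma(x_1x_2)\\-3x_2\end{bmatrix},\qquad
\g(x_1,x_2)=\begin{bmatrix}0\\x_2\end{bmatrix}.
\end{align*}
Then $\g$ is order-preserving, and $\f$ is cooperative because $\sigma$ increases on $[0,\infty)$. Without delay, $\dot{x}_2=-2x_2$, and $p=x_1x_2$ obeys $\dot{p}=(\sigma(p)-2)p\leq-p$. Hence $\sigma(p)\to-1$ and $\x\to\bnull$. Both components are non-increasing in $[\bnull,\bone]$, so the origin is globally asymptotically stable. With the constant delay $2\ln(5/2)$, however, \eqref{eq:sys} has the unbounded solution $\x(t)=(\sqrt3\,e^{t/2},\,e^{-t/2})$.
\end{example}

\subsection{A Special Case: Positive Linear Systems}

Let $\f(\x)=A\x$ and $\g(\x)=B\x$, where $B$ and $A+LI$ have non-negative entries and $L>0$. Suppose that $(A+B)\bv\leq-c\bv$ for some $\bv>\bnull$ and $c>0$. Now $\E$ is multiplication by a non-negative matrix, and $\bnull\leq\E(\bv)\leq(1-\frac{c}{2L})\bv$. For $\bnull\leq\bphi\leq\bv$, estimate~\eqref{eq:euler} gives
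\begin{align*}
\bnull\leq\x(t)\leq\bigl(1-\tfrac{c}{2L}\bigr)^k\bv,\qquad
\forall t\geq k\bigl(\tm+\tfrac1L\bigr).
\end{align*}
This recovers the known exponential stability of such systems under bounded delays~\cite{FCJ:13}.

\section{Conclusions and Future Directions}\label{sec:conclusions}

The insensitivity of sub-homogeneous positive monotone systems to bounded delays follows from inequality~\eqref{eq:key}. Evaluated at the minima of one trajectory, it produces an invariant box. Integrated in time, it shrinks the box to the equilibrium. Sub-homogeneity makes the box large enough to hold any initial condition. In view of Example~\ref{ex:sharp}, it would be interesting to characterize the monotone systems that remain globally stable under all bounded delays although they lack arbitrarily large invariant boxes.

\appendix

\subsection{A Technical Lemma}\label{app:trap}

\begin{lemma}\label{lem:trap}
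Let $\x$ be a maximal solution of~\eqref{eq:sys} with admissible delays.
\begin{enumerate}
\item Let $[\bw,\bv]\subset\Rp$ have shift $L$ and satisfy $\h(\bw)\geq\bnull\geq\h(\bv)$. If $\x$ lies in $[\bw,\bv]$ on $[t_0-\tm,t_0]$ for some $t_0\geq0$, then $\x$ exists for all $t\geq t_0$ and
\begin{align*}
\bw+\theta(t)\h(\bw)\leq\x(t)\leq\bv+\theta(t)\h(\bv),
\end{align*}
where $\theta(t)=(1-e^{-L(t-t_0)})/L$. In particular, $\x$ stays in $[\bw,\bv]$.
\item If $\h(\bnull)\geq\bnull$, $\bphi\geq\bnull$, and $\x$ exists on $[0,T]$, then $\x(t)\geq e^{-Lt}\x(0)$ on $[0,T]$ for some $L>0$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Take any box $[\bw,\bv]\subset\Rp$, with shift $L$, that contains $\x$ on $[t_0-\tm,t_0]$. Let $P(\y)=\min\{\bv,\max\{\bw,\y\}\}$ be the componentwise projection onto it, and solve
\begin{align*}
\dot{\z}(t)+L\z(t)=\F[P\circ\z](t),\qquad t\geq t_0,
\end{align*}
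with $\z=\x$ on $[t_0-\tm,t_0]$. This equation is globally Lipschitz, so $\z$ exists for all $t\geq t_0$. As long as $\z$ stays in the box, it solves~\eqref{eq:sys} and hence equals $\x$. Inequality~\eqref{eq:key} applies to $P\circ\z$ at every $t\geq t_0$. Multiplying it by $e^{Lt}$ and integrating gives
\begin{align}
\z(t)&\geq\bw+\theta(t)\h(\bw)+e^{-L(t-t_0)}\bigl(\x(t_0)-\bw\bigr),\label{eq:low}\\
\z(t)&\leq\bv+\theta(t)\h(\bv)-e^{-L(t-t_0)}\bigl(\bv-\x(t_0)\bigr).\label{eq:up}
\end{align}

\textbf{Part 1)} By~\eqref{eq:low} and~\eqref{eq:up}, $\z$ satisfies the claimed bounds. It therefore never leaves the box, and $\x=\z$.

\textbf{Part 2)} Take $t_0=0$, $\bw=\bnull$, and $\bv$ such that $\x<\bv$ on $[-\tm,T]$. By~\eqref{eq:low}, $\z(t)\geq e^{-Lt}\x(0)\geq\bnull$. Thus $\z=\x$ up to and including the first time at which some $z_i$ reaches $v_i$. Since $\x<\bv$ on $[0,T]$, there is no such time in $[0,T]$.
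\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:box}}\label{app:box}

Since $\E(\y)=\frac12\y+\frac{1}{2L}\bigl(L\y+\h(\y)\bigr)$, all $\y\leq\y'$ in $\B_0$ satisfy
\begin{align}
\E(\y')-\E(\y)\geq\tfrac12(\y'-\y)\geq\bnull.
\label{eq:half}
\end{align}
Write $\bw^k=\E^k(\bw)$ and $\bv^k=\E^k(\bv)$. The chain
\begin{align*}
\bw^k\leq\bw^{k+1}\leq\bv^{k+1}\leq\bv^k
\end{align*}
holds for $k=0$ by the hypothesis and~\eqref{eq:half}, and then for all $k$ by applying $\E$ repeatedly. Its outer inequalities say that $\h(\bw^k)\geq\bnull\geq\h(\bv^k)$. Hence Part~1 of Lemma~\ref{lem:trap} applies to every $\B_k$, with the same $L$.

Let $t_k=k(\tm+1/L)$. The lemma gives~\eqref{eq:euler} for $k=0$. If~\eqref{eq:euler} holds for $k$, apply the lemma to $\B_k$ from time $t_k$. For $t\geq t_k+1/L=t_{k+1}-\tm$ we have $\theta(t)\geq(1-e^{-1})/L\geq1/(2L)$, so $\x(t)\in\B_{k+1}$. This proves~\eqref{eq:euler}.

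Now let $\xs$ be the only equilibrium in $\B_0$. The bounded monotone sequences $\bw^k$ and $\bv^k$ converge to fixed points of $\E$ in $\B_0$, hence both to $\xs$. By~\eqref{eq:euler}, $\xs$ attracts $\B_0$. Moreover, \eqref{eq:half} and $\E(\xs)=\xs$ give
\begin{align*}
\bv^k-\xs\geq2^{-k}(\bv-\xs),\qquad \xs-\bw^k\geq2^{-k}(\xs-\bw).
\end{align*}
Thus each $\B_k$ is a neighborhood of $\xs$ relative to $\B_0$. These neighborhoods shrink to $\xs$, and a solution whose initial condition lies in one of them stays in it. Hence $\xs$ is stable relative to $\B_0$.

\subsection{Proof of Lemma~\ref{lem:min}}\label{app:min}

Part~2 of Lemma~\ref{lem:trap} gives $\bv>\bnull$. On $[-\tm,T]$ the solution lies in a box with lower corner $\bv$; let $L$ be a shift for it. Fix $i$ and choose $s\in[0,T]$ with $x_i(s)=v_i$. Since $x_i(T)<x_i(0)$, we have $s>0$, and minimality forces $\dot{x}_i(s)\leq0$. By~\eqref{eq:key},
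\begin{align*}
Lv_i+h_i(\bv)\leq\dot{x}_i(s)+Lx_i(s)\leq Lv_i,
\end{align*}
so $h_i(\bv)\leq0$.

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

From $\h(\bnull)\leq2^{\alpha}\h(\bnull)$ we get $\h(\bnull)\geq\bnull$, so the system is positive by Part~2 of Lemma~\ref{lem:trap}. Zero delays are admissible, so $(b)\Rightarrow(a)\Rightarrow(c)$.

$(c)\Rightarrow(d)$: Another zero of $\h$ in $\Rp$ would be a constant solution that does not tend to $\xs$. The solution with constant initial condition $\bu=\xs+\bone$ tends to $\xs$, so $\x(T)<\bu$ for some $T>0$. Lemma~\ref{lem:min} provides $\bv$.

$(d)\Rightarrow(b)$: For every $\gamma\geq1$ with $\gamma\bv>\xs$, we have
\begin{align*}
\h(\gamma\bv)\leq\gamma^{\alpha}\h(\bv)\leq\bnull\leq\h(\bnull),
\end{align*}
so Theorem~\ref{thm:box} applies to $[\bnull,\gamma\bv]$. As $\bv>\bnull$, each non-negative initial condition takes values in such a box. Hence $\xs$ attracts $\Rp$. Any one of these boxes is a neighborhood of $\xs$ relative to $\Rp$, so $\xs$ is also stable relative to $\Rp$.

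\end{document}
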